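# Kernel-Based Reinforcement Learning in Average-Cost Problems: Optimal Rates without Smooth Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Local averaging gives stable reinforcement learning algorithms, and Ormoneit and Glynn showed that it is consistent in average-cost problems. We replace consistency by finite-sample rates that are minimax optimal, up to logarithms, in both the sample size and the effective horizon. Costs and transition probabilities may be discontinuous: only the conditional expectation of the optimal differential value must be smooth, of any Hölder order. The rates are attained by repeating the kernel-based algorithm with corrected costs. Our lower bounds show that the horizon enters with a power that grows with the dimension, however smooth the value is. If the horizon is unrestricted, smoothness beyond order one on the cube, or order two on the torus, cannot improve the rate of any estimator of the optimal cost.

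## 1 Introduction

Dynamic programming with a fitted value function can diverge, and averaging with nonnegative weights is the classical safeguard [Gor95, OS02]. Ormoneit and Glynn [OG00, OG02] used it to learn average-cost Markov Decision Processes (MDPs) from one trajectory. Their main theorem says that, under regularity conditions, both the estimated optimal cost and the true cost of the learned strategy converge to the optimal cost. It gives no rate. Moreover, nonnegative weights cannot exploit more than two derivatives in regression, so stability might seem to cost accuracy. In this work we determine the best possible rates in both parts of their theorem, on compact state spaces and assuming smoothness only of the regression function that the algorithm ultimately estimates. We attain these rates by solving a short sequence of stable problems.

The closest earlier rates concern discounted or finite-horizon problems. For Lipschitz models in dimension $d$, Zhao and Lai [ZL23], improving on [SX18], reach accuracy $\delta$ with $\tilde O(\delta^{-d-2}(1-\gamma)^{-d-2})$ samples, where $\gamma$ is the discount factor. The power of $\delta$ is optimal. Maran et al. [MMPR24] exploit higher smoothness, given a smooth Bellman operator and a generative model; see also [HCK26] for continuous actions. Chen and Qi [CQ22] obtain regression rates for evaluating one strategy with a smooth value function at a fixed discount factor. For average costs, [KY23] analyzes quantization and [ZC24, ZC26] give sharp results for finite MDPs. Assumptions on the optimal value alone are studied for general function classes in [XJ21, FKSX22]. By contrast, we treat optimal control at every Hölder order without smooth dynamics, and we identify the optimal power of the horizon as well as of the accuracy. To our knowledge, these joint rates and the resulting limit on useful smoothness are new.

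Section 2 introduces the model and the averaging operator. Section 3 describes the correction and states the results. Section 4 constructs the hardest problems, and Section 5 concludes. The upper bounds are proved in the Appendix.

## 2 Kernel-Based Reinforcement Learning

Let the state space be $\mathcal X=[0,1]^p\times(\mathbb R/\mathbb Z)^{d-p}$ with $0\le p\le d$. This family includes the cube and the torus. The action set is $A=\{1,\dots,M\}$ with $M\ge2$. The cost $c(x,a)\in[-1,1]$ is Borel and known, and the transition kernels $P_a(x,\cdot)$ are Borel and unknown. Put $(\Gamma_ah)(x)=\int h\,dP_a(x,\cdot)$. The average cost of a strategy $\mu:\mathcal X\to A$ is
$$\eta_\mu=\sup_x\limsup_{T\to\infty}\frac1T E_{x,\mu}\sum_{t<T}c(X_t,\mu(X_t)).$$
The training data $z_0,a_0,\dots,z_m$ come from a stationary, possibly randomized, proposal strategy $\bar\mu$. We write $\operatorname{sp}f=\sup f-\inf f$. For a family $(f_a)$, the span is taken over states and actions together.

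Call $f$ *$(\beta,L)$-smooth* if $f$ and its derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, and those of the highest order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Fix $\beta,L>0$, an integer $r\ge1$ and $\lambda\in(0,1)$. For $H\in[1,\infty]$, let $\mathcal M(H)$ be the class of MDPs, proposals and initial states satisfying the following conditions.

**(A1)** The optimality equation
$$\eta^*+h^*(x)=\min_a\{c(x,a)+(\Gamma_ah^*)(x)\}\tag{1}$$
has a bounded Borel solution for which each $g^*_a=\Gamma_ah^*$ is $(\beta,L)$-smooth.

**(A2)** $P_a(x,B)-P_{a'}(x',B)\le1-1/H$ for all states, actions and Borel sets $B$.

**(A3)** From every initial state, the law of $(z_r,a_r)$ under $\bar\mu$ is at least $\lambda$ times the uniform law on $\mathcal X\times A$.

We call $H$ the *horizon*. For $H=\infty$, condition (A2) is empty. Condition (A3) concerns only the proposal.

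The action gap $\Lambda(x,a)=c(x,a)+g_a^*(x)-h^*(x)-\eta^*$ is nonnegative, and telescoping gives
$$E_{x,\mu}\sum_{t<T}c(X_t,\mu(X_t))=T\eta^*+E_{x,\mu}\sum_{t<T}\Lambda(X_t,\mu(X_t))+h^*(x)-E_{x,\mu}h^*(X_T).\tag{2}$$
Thus $\eta^*\in[-1,1]$ is the optimal cost. Also $\operatorname{sp}h^*\le2+2L$ by (1). Throughout, constants depend on $d,p,M,\beta,L,r,\lambda$, but never on $m$ or $H$.

We next construct an approximate expectation operator. The orders of accuracy available to nonnegative weights, and the dimension they determine, are
$$s_i=\min(\beta,1)\quad(i\le p),\qquad s_i=\min(\beta,2)\quad(i>p),\qquad D=\sum_{i=1}^d\frac1{s_i}.$$
The construction uses parameters $\tau\le1$, a power of two $w\le1/4$, and integers $N,J$, all chosen in Section 3. Partition $\mathcal X$ into *blocks*, which are cubes of side $w$. Refine these into *cells* whose $i$th side $b_i$ is the largest power of two not exceeding $w\tau^{1/s_i}$.

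Let $\ell=O(\log m)$ be the least positive integer with $(1-\lambda)^{\lfloor(\ell-1)/r\rfloor}\le m^{-3}$. Retain the transitions $(z_t,a_t,z_{t+1})$ with $t=\ell,2\ell,\dots$, and split them into $J$ batches of equal size. Within a batch, let $T(I,a)$ consist of the first $N$ times with $z_t$ in cell $I$ and $a_t=a$. If some pair has fewer than $N$ visits, the algorithm returns zero and a constant strategy. Otherwise put
$$(\hat Yh)(I,a)=\frac1N\sum_{t\in T(I,a)}h(z_{t+1}).$$

In the $q=d-p$ periodic coordinates we combine neighboring cells barycentrically, in the spirit of [MM98]. Fix $e_0,\dots,e_q\in\mathbb Z^q$ such that every simplex with one vertex in each $e_j+[0,1]^q$ contains $[0,1]^q$. A large multiple of an integer simplex surrounding the origin will do. For $x$ in cell $I$, let $I_j$ be $I$ shifted by $e_j$ cells, and unroll the periodic coordinates accordingly. Let $\omega_j(x,a)\ge0$ be the barycentric weights that express the periodic part of $x$ through those of the centroids of $\{z_t:t\in T(I_j,a)\}$. On the cube, simply $I_0=I$ and $\omega_0=1$. With $\theta=m^{-1/2}$, define
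$$(K_af)(x)=\sum_j\frac{\omega_j(x,a)}N\sum_{t\in T(I_j,a)}f(z_t),\tag{3}$$
$$(\hat\Gamma_ah)(x)=(1-\theta)\sum_j\omega_j(x,a)(\hat Yh)(I_j,a)+\theta h(0).\tag{4}$$
Both operators are averages. The points in (3) satisfy $|z_{t,i}-x_i|\le Cb_i$, and their weighted mean agrees with $x$ in the periodic coordinates. The last term of (4) is an anchor of the kind used in [ZC24].

## 3 "Self-Correcting Property"

Local averaging estimates $K_ag_a^*$ rather than $g_a^*$. We estimate the difference from the previous solution and add it to the cost, leaving the weights nonnegative. This is an instance of the defect correction principle of numerical analysis [Ste78].

In each block, fix a tensor grid of $\lceil\beta\rceil$ equally spaced interior nodes per axis. Let $\Pi_xf$ be the polynomial of degree below $\lceil\beta\rceil$ in each variable that interpolates $f$ on the block containing $x$. Start from $G^0=0$. In pass $k=1,\dots,J$, use batch $k$ to compute a correction, solve an optimality equation, and update $G$:
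$$\psi^k_a(x)=(\Pi_xG^{k-1}_a)(x)-(K_a\Pi_xG_a^{k-1})(x),\tag{5}$$
$$\eta_k+h_k(x)=\min_a\{c(x,a)+\psi_a^k(x)+(\hat\Gamma_ah_k)(x)\},\tag{6}$$
$$G^k_a=\psi_a^k+\hat\Gamma_ah_k.\tag{7}$$
The estimate $\hat\eta_m$ is $\eta_J$ truncated to $[-1,1]$. The strategy is $\hat\mu_m(x)=\arg\min_a\{c(x,a)+G_a^J(x)\}$, with ties broken by index.

Equation (6) is the approximate optimality equation of [OG00] with a modified cost. As there, it reduces to a finite system on the sampled successors, here together with the origin. Their stability result carries over.

**Theorem 1** *Equation (6) has exactly one bounded solution with $h_k(0)=0$. Relative value iteration converges to it geometrically, with factor $1-\theta$ in span.*

To state the rates, let $H_n=\min\{H,n^{1/(2+D)}\}$ and
$$\Delta(n,H)=\left(\frac{H_n^{2+D}}n\right)^{\beta/(2\beta+d)},\qquad\varepsilon(n,H)=\frac{\Delta(n,H)}{H_n}.$$
For small constants $\kappa_0,\kappa_1$ fixed in the Appendix, set $n=\kappa_1m/\log^3m$ and $\tau=\kappa_0/H_n$. Let $w$ be the largest power of two not exceeding $\Delta(n,H)^{1/\beta}/4$, and let $N=\lceil\tau^{-2}w^{-2\beta}\log m\rceil$. Use $J=\lceil\log_2m\rceil$ passes if $H_n=H$, and one pass otherwise.

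**Theorem 2** *There are constants $C,m_0$ such that, for all $m\ge m_0$, all $H\in[1,\infty]$ and every member of $\mathcal M(H)$,*
$$E|\hat\eta_m-\eta^*|\le C\,\varepsilon(n,H),\qquad E|\eta_{\hat\mu_m}-\eta^*|\le C\,\Delta(n,H).$$
*Both bounds also hold without the expectations, with probability at least $1-Cm^{-2}$.*

No method can do substantially better.

**Theorem 3** *Let $\lambda\le1/4$. There are constants $\kappa>0$ and $m_0$ such that, for all $m\ge m_0$ and $H\in[8,\infty]$, every estimator $\tilde\eta$ and every learned strategy $\tilde\mu$ satisfy*
$$\sup_{\mathcal M(H)}E|\tilde\eta-\eta^*|\ge\kappa\,\varepsilon(m,H),\qquad\sup_{\mathcal M(H)}E|\eta_{\tilde\mu}-\eta^*|\ge\kappa\,\Delta(m,H).$$
*This holds even with a known proposal and a fixed, infinitely differentiable cost. If $H\ge3\log_2m$, the first bound holds even when the proposal chooses all actions uniformly at random.*

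The two theorems differ by a factor of at most $C\log^{3/2}m$, uniformly in $H$. Up to logarithms, the sample sizes necessary and sufficient for a small error $\delta$ are therefore
$$H^{2+D}\,\delta^{-2-d/\beta}\quad\text{for the strategy},\qquad\min(H,1/\delta)^{D-d/\beta}\,\delta^{-2-d/\beta}\quad\text{for }\eta^*.$$

| State space | $D$ | Samples for a $\delta$-optimal strategy | Error for $\eta^*$ if $H=\infty$ |
|---|---|---|---|
| Cube ($p=d$) | $d$ | $H^{d+2}\delta^{-2-d/\beta}$ | $m^{-1/(d+2)}$ |
| Cylinder ($p=1$) | $(d+1)/2$ | $H^{(d+5)/2}\delta^{-2-d/\beta}$ | $m^{-2/(d+5)}$ |
| Torus ($p=0$) | $d/2$ | $H^{(d+4)/2}\delta^{-2-d/\beta}$ | $m^{-2/(d+4)}$ |

Table 1: Minimax rates for $\beta\ge2$, up to logarithms.

For fixed finite $H$, both errors attain the regression exponent $\beta/(2\beta+d)$, and they vanish almost surely by the Borel–Cantelli lemma. For $\beta=1$, the strategy bound has the form of the bound in [ZL23], and Theorem 3 shows that the power $d+2$ of the horizon is necessary in our class. Greater smoothness on the cube improves the power of $\delta$ but never that of $H$.

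For $H=\infty$, the two parts of the consistency theorem separate. No strategy is uniformly consistent, but $\eta^*$ can still be estimated at a polynomial rate. That rate stops improving at $\beta=1$ on the cube and at $\beta=2$ otherwise. It is attained by a single pass, in which $\psi^1=0$, so uncorrected local averaging is then optimal for every $\beta$.

Computationally, a sweep of relative value iteration takes $O(m)$ operations, and $O(\sqrt m\log m)$ sweeps reduce its error by a factor $m$. The Appendix also shows how to dispense with knowledge of $H$.

## 4 Least Favorable Decision Problems

We prove Theorem 3 by constructing two MDPs. Their values differ by a wide, smooth bump, but their observed transitions differ only slightly, and only near its peak. The use of nearly self-reproducing values is related to the two-state example of [AJX20]. Here the shape of the peak determines $D$.

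**The bump.** Let $y_+=0$. Let $y_-=(1,0,\dots,0)$ if $p\ge1$, and $y_-=(\frac12,0,\dots,0)$ if $p=0$. Put $y_0=(\frac14,0,\dots,0)$ and $y_1=(\frac34,0,\dots,0)$, and let $Z$ be the set of these four points. In this section only, set
$$\tau=1/H_m\le1/8,\qquad w=\Delta(m,H)^{1/\beta}/8,\qquad u=\pm\kappa_2w^\beta,$$
where $\kappa_2\le1/16$ is a small constant. The sign of $u$ distinguishes the two MDPs. Note that
$$m\,w^{2\beta+d}\tau^{2+D}\le1.\tag{8}$$

Choose a $C^\infty$ function $\chi:\mathbb R^d\to[0,1]$ with $\chi(0)=1$ and compact support in $\{\sum_i|\xi_i|^{s_i}<1\}$. Define
$$\varphi_0(\xi)=\chi(\xi)\Big(1-\sum_i|\xi_i|^{s_i}\Big),\qquad\varphi(x)=\sum_\pm\varphi_0\Big(\frac{x-y_\pm}w\Big).$$
Then $0\le\varphi\le1$, $\varphi(y_\pm)=1$ and $\varphi(y_0)=\varphi(y_1)=0$. Moreover,
$$\operatorname{vol}\{\varphi>1-t\}\le2^{d+1}w^dt^D\qquad(0<t\le1).\tag{9}$$
Each nonperiodic coordinate of $x-y_\pm$ has constant sign on $\mathcal X$. Hence each term $|\xi_i|^{s_i}$ is linear, quadratic, or equal to $|\xi_i|^\beta$, and so is Hölder of order $\beta$. By scaling, $u(\varphi+\tau)$ is $(\beta,L)$-smooth when $\kappa_2$ is small.

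**Costs.** Fix $C^\infty$ functions $f_1,f_2$ as follows. The function $f_1$ has $|f_1|\le\frac12$ and integral zero. It equals $\pm\frac12$ within sup-distance $\frac18$ of $y_\pm$ and vanishes at $y_0,y_1$. The function $f_2$ takes values in $[0,\frac12]$, equals $\frac12$ at $y_\pm,y_0$, and vanishes at $y_1$. Action 1 costs $f_1$, and every other action costs $f_1+f_2$.

**Values.** Actions $a\ge2$ draw the next state from $\nu=\frac12\mathrm{Leb}+\frac18\sum_{y\in Z}\delta_y$. For $\rho/u\in[\frac18,1]$, let $v_\rho=\min\{u\varphi,f_2+\rho\}$. Then $v_\rho/u\in[0,1]$, $v_\rho(y_\pm)=u$ and $v_\rho(y_0)=0$, so $\nu(v_\rho)/u\in[\frac14,1]$. The continuous map $\rho\mapsto\nu(v_\rho)-u\tau$ therefore sends this interval of values of $\rho$ into itself. Take a fixed point $\rho$, and set
$$h^*=f_1+v_\rho,\qquad\eta^*=u\tau.$$
Since $\nu(f_1)=0$, we have $\Gamma_ah^*=\rho+u\tau$ for $a\ge2$.

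**Transitions under action 1.** Put $\pi=\min(\varphi+\tau,1)$ and $\zeta=u(\varphi+\tau-1)_+$.

- From $x\notin Z$, move to $y_0$ with probability $1-\pi(x)$ and to $y_\pm$ with probability $\pi(x)/2\pm\zeta(x)$.
- From $x\in Z$, move to $y_1$ with probability $\frac12$ and to $y_\pm$ with probability $\frac14\pm\zeta'(x)$, where $\zeta'=u(\varphi+\tau-\frac12)-\frac12v_\rho(y_1)$.

These are probabilities because $\zeta\ne0$ only where $\pi=1$, while $|\zeta|\le|u|\tau$ and $|\zeta'|\le2|u|\le\frac18$. Using $h^*(y_\pm)=u\pm\frac12$, $h^*(y_0)=0$ and $h^*(y_1)=v_\rho(y_1)$, we get $\Gamma_1h^*=u(\varphi+\tau)$ in both cases. The right side of (1) is thus $f_1+u\tau+v_\rho$, which proves (A1). Every transition law gives mass at least $\tau/2$ to each of $y_\pm$, which proves (A2).

The proposal starts at $y_0$, plays action 2 on $Z$, and chooses uniformly elsewhere. The next state always has a Lebesgue component of mass at least $\frac14$, so (A3) holds.

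**Indistinguishability.** The observed transition laws of the two MDPs differ only when $z_t\notin Z$ and $\varphi(z_t)>1-\tau$. Off $Z$, the law of $z_t$ has density at most one, so by (9) this event has probability at most $Cw^d\tau^D$. Each such transition contributes at most $Cu^2\tau^2$ to the Kullback–Leibler divergence. By the chain rule and (8), the divergence between the two trajectory laws is at most $C\kappa_2^2$. For small $\kappa_2$, Pinsker's inequality bounds their total variation distance by $\frac12$. Every test of the sign of $u$ then errs with probability at least $\frac14$ in one of the two MDPs.

Testing by the sign of $\tilde\eta$ gives $E|\tilde\eta-\eta^*|\ge|u|\tau/4$ in one of them. This is the first bound.

At $y_1$ we have $\Lambda(y_1,a)-\Lambda(y_1,1)=\rho$ for $a\ge2$. Thus $\tilde\mu(y_1)$ is a test of the sign of $u$, and a wrong choice has gap at least $|u|/8$. Under any action, the chain enters $Z$ with probability at least $\frac12$, and from $Z$ it moves to $y_1$ with probability at least $\frac18$. Hence $P(X_t=y_1)\ge\frac1{16}$ for $t\ge2$ under every strategy. By (2), a wrong choice raises the average cost by at least $|u|/128$. This is the second bound. The same two-step estimate shows that all strategies here mix in bounded time, so (A2) cannot be replaced by a bound on mixing times.

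**Uniformly random actions.** For the last assertion, we let action 1 climb the bump gradually. For $t\in[0,1]$, let $\gamma_\pm(t)$ be the first point at which $\varphi=t$ when leaving $y_\pm$ along the first axis. Redefine
$$\pi=\min\Big\{\frac{\varphi+\tau}{1-\tau},1\Big\},\qquad\zeta=u(\varphi+2\tau-1)_+.$$
From any $x$, action 1 costs $f_1$, moves to $y_0$ with probability $\tau$, and moves to $\gamma_\pm(\pi(x))$ with probability $\frac{1-\tau}2\pm\zeta(x)$. All other actions cost $f_1+\frac12$ and reset the state to the law $\frac12\mathrm{Leb}+\frac12\delta_{y_0}$.

For $h^*=f_1+u\varphi$ we again have $\Gamma_1h^*=u(\varphi+\tau)$, and action 1 attains the minimum in (1). So (A1) holds with $\eta^*=u\tau$. The common mass at $y_0$ gives (A2), and the resets give (A3).

Start at $y_0$. Action 1 raises $\varphi$ by at most $3\tau$, and a run of $j$ such actions has probability at most $2^{-j}$. Splitting according to the last reset, and using (9) when $(3j+2)\tau\le1$, gives
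$$P(\zeta(z_t)\ne0)\le C\sum_{j\ge0}2^{-j}w^d((3j+2)\tau)^D+C2^{-1/(3\tau)}\le C(w^d\tau^D+1/m).$$
The last step uses $H_m\ge3\log_2m$, which holds for large $m$. The divergence is again at most $C\kappa_2^2$, and the first bound follows as before. ∎

## 5 Conclusions

We strengthened the consistency theorem of Ormoneit and Glynn to matching upper and lower bounds in the sample size and the horizon, for every Hölder order and without continuity of the model. Stability costs at most logarithmic factors in this setting: corrected local averaging exploits all the smoothness that any method can use. The exact logarithmic factors and the extension to unbounded state spaces are not settled here.

## Appendix: Proofs of Theorems 1 and 2

**Proof of Theorem 1.** The right side of (6), as a map of $h_k$, commutes with adding constants. By (4) it contracts spans by the factor $1-\theta$. Apply Banach's theorem to bounded Borel functions modulo constants. ∎

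For Theorem 2, write $U_k=\operatorname{sp}(G^k-g^*)$, so that $U_0\le2L$. The constants in the two lemmas do not depend on $\kappa_0\le\frac18$ or on $\kappa_1$.

**Lemma 1** *For all $x$ and $a$,*
$$|\psi_a^k(x)+(K_ag_a^*)(x)-g_a^*(x)|\le C\tau(U_{k-1}+w^\beta).$$

*Proof.* Let $R$ be the Taylor polynomial of $g_a^*$ at $x$ of degree $\lceil\beta\rceil-1$, and let $F=\Pi_xG_a^{k-1}-R$. Since $R(x)=g_a^*(x)$, the expression to be bounded equals
$$[F(x)-(K_aF)(x)]+(K_a(g_a^*-R))(x).$$
The second term is at most $C\max_ib_i^\beta\le C\tau w^\beta$ in absolute value, because $s_i\le\beta$.

For the first term, note that $F=\Pi_x(G_a^{k-1}-R)$. Up to an additive constant, $F$ is therefore bounded by $U_{k-1}+Cw^\beta$ at the nodes of the block. By equivalence of norms on polynomials, its derivatives of order $j\ge1$ at $x$ are at most $C(U_{k-1}+w^\beta)w^{-j}$.

Now expand $F$ at $x$ and apply $K_a$. The linear terms in periodic coordinates cancel. The other linear terms carry a factor $b_i/w\le\tau$, since $s_i\le1$ there. All higher terms carry a factor $C\max_i(b_i/w)^2\le C\tau$, since $s_i\le2$. ∎

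**Reduction to independent samples.** By (A3), the proposal chain has a stationary law, and it is within $m^{-3}$ of that law in total variation after $\ell-1$ steps. Couple the retained transitions one after another. Outside an event of probability $m^{-2}$, they then coincide with independent stationary transitions. We work with the latter. Their state-action law is at least $\lambda$ times uniform.

A batch has at least $m/(C\log^2m)$ transitions, and a cell has volume at least $2^{-d}w^d\tau^D$. Our choice of parameters gives $w^{2\beta+d}\tau^{2+D}\ge\kappa_0^{2+D}/(Cn)$. The expected number of visits to a pair $(I,a)$ in a batch is therefore at least
$$\frac{\kappa_0^{2+D}}{C\kappa_1}\,\tau^{-2}w^{-2\beta}\log m.$$
Given $\kappa_0$, choose $\kappa_1$ so that this is at least $2N$. In particular, there are at most $m$ pairs and $N\le m$, whence
$$1/m\le\theta\le\tau w^\beta.\tag{10}$$
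By Chernoff's bound, a given pair has fewer than $N$ visits with probability at most $e^{-N/4}\le m^{-16}$.

Fix a pass $k$. Condition on the earlier batches and on the state-action pairs of batch $k$, and suppose that every pair has $N$ visits. The sets $T(I,a)$, the weights and the correction $\psi^k$ are then fixed. The successors in batch $k$ are independent, with laws $P_{a_t}(z_t,\cdot)$.

**Lemma 2** *Suppose $U_{k-1}\le2L+1$ and $m$ is large. With conditional probability at least $1-Cm^{-5}$,*
$$|\eta_k-\eta^*|\le C_1\tau(U_{k-1}+w^\beta),$$
*and, if $H_n=H$, also $U_k\le C_2H\tau(U_{k-1}+w^\beta)$.*

*Proof.* Put $(Yf)(I,a)=N^{-1}\sum_{t\in T(I,a)}(\Gamma_af)(z_t)$ and $\sigma=2\tau w^\beta$. If $f$ is bounded and independent of the successors indexed by $T(I,a)$, Hoeffding's inequality gives
$$|(\hat Yf-Yf)(I,a)|\le\sigma\operatorname{sp}f\tag{11}$$
with probability at least $1-2m^{-8}$.

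*Step 1: the optimal cost.* Apply (11) to $h^*$ at every pair. We have $\sum_j\omega_j(x,a)(Yh^*)(I_j,a)=(K_ag_a^*)(x)$. By Lemma 1 and (10), the residual $e_a=\psi_a^k+\hat\Gamma_ah^*-g_a^*$ therefore satisfies
$$\|e\|_\infty\le C\tau(U_{k-1}+w^\beta)+(\sigma+\theta)\operatorname{sp}h^*\le C_1\tau(U_{k-1}+w^\beta).\tag{12}$$
Let $v=h_k-h^*$. Subtracting (1) from (6) gives
$$\min_a\{e_a+\hat\Gamma_av\}\le\eta_k-\eta^*+v\le\max_a\{e_a+\hat\Gamma_av\}.\tag{13}$$
Since $\inf v\le\hat\Gamma_av\le\sup v$, taking suprema and infima yields $|\eta_k-\eta^*|\le\|e\|_\infty$. This step does not use (A2).

*Step 2: decoupling.* The function $v$ depends on the batch, so we adapt the leave-one-out argument of [AKY20]. Add a constant to $h_k$ so that $\theta h_k(0)=\eta_k$, which changes no span. Then $h_k$ is the fixed point of the sup-norm contraction
$$h\mapsto\min_a\Big\{c(\cdot,a)+\psi_a^k+(1-\theta)\sum_j\omega_j(\cdot,a)(\hat Yh)(I_j,a)\Big\}.\tag{14}$$
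Lemma 1 bounds $\psi^k$ by a constant, so $\|h_k\|_\infty\le C/\theta\le m$.

Fix a pair $(I,a)$. For $y\in[-m,m]$, replace the single entry $(\hat Yh)(I,a)$ in (14) by the number $y$, and call the resulting fixed point $h^y$. It is independent of the successors indexed by $T(I,a)$, and $h^y=h_k$ when $y=(\hat Yh_k)(I,a)$. Moreover,
$$\|h^y-h^{y'}\|_\infty\le(1-\theta)\max\{|y-y'|,\|h^y-h^{y'}\|_\infty\},$$
so $y\mapsto h^y$ is 1-Lipschitz.

Apply (11) to $h^y-h^*$ for every pair and every multiple $y$ of $1/m$ in $[-m,m]$. There are $O(m^3)$ such events. On their intersection, rounding $y$ gives
$$|(\hat Yv-Yv)(I,a)|\le\sigma\operatorname{sp}v+4/m\quad\text{for all }(I,a).\tag{15}$$

*Step 3: the span.* Suppose $H_n=H$. Condition (A2) gives $\operatorname{sp}(Yv)\le(1-1/H)\operatorname{sp}v$, and (4) gives $\operatorname{sp}(\hat\Gamma v)\le\operatorname{sp}(\hat Yv)$. By (13) and (15),
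$$\operatorname{sp}v\le2\|e\|_\infty+(1-1/H+2\sigma)\operatorname{sp}v+8/m.$$
Since $2\sigma\le4\tau\le1/(2H)$, we obtain $\operatorname{sp}v\le4H\|e\|_\infty+16H/m$. Finally, $G^k-g^*=e+\hat\Gamma v$, so $U_k\le6H\|e\|_\infty+16H/m$. By (10) and (12), the claim holds with $C_2=6C_1+16$. ∎

**Proof of Theorem 2.** Take $\kappa_0=1/(2C_2)$, and then $\kappa_1$ as above.

If $H_n<H$, then $\Delta(n,H)=1$ and the strategy bound is trivial. Lemma 2 for the single pass gives $|\eta_1-\eta^*|\le C\tau\le C\varepsilon(n,H)$.

If $H_n=H$, Lemma 2 gives $U_k\le(U_{k-1}+w^\beta)/2$. By induction,
$$U_k\le w^\beta+2^{1-k}L,$$
so the hypothesis of the lemma holds in every pass. By (10), both $U_{J-1}$ and $U_J$ are at most $Cw^\beta\le C\Delta(n,H)$. Consequently $|\eta_J-\eta^*|\le C\tau w^\beta\le C\varepsilon(n,H)$. The greedy choice satisfies $\Lambda(x,\hat\mu_m(x))\le U_J$ at every state, so (2) gives $0\le\eta_{\hat\mu_m}-\eta^*\le U_J$.

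The total failure probability is $O(m^{-2})$. Both errors are at most 2, and both rates are at least $n^{-1/2}$, so the bounds in expectation follow. ∎

**Unknown horizon.** Lepski's method [Lep91] removes the need to know $H$. Run the algorithm for $H'=1,2,4,\dots$ up to $n^{1/(2+D)}$, and for $H'=\infty$. Let $H^\circ$ be the least of these values that is at least $H$. Its rates are within a constant factor of those for $H$. With probability $1-O(m^{-2}\log m)$, the bounds just proved hold in all runs with $H'\ge H^\circ$.

For the cost, take the least $H'$ such that the intervals $\hat\eta^{H''}\pm C\varepsilon(n,H'')$, $H''\ge H'$, have a common point, and return such a point, truncated to $[-1,1]$. Then $H'\le H^\circ$, so the error is at most $2C\varepsilon(n,H^\circ)$.

For the strategy, take the least finite $H'$ whose final estimate satisfies $\operatorname{sp}(G^{H'}-G^{H''})\le2C\Delta(n,H'')$ for all finite $H''\ge H'$. If $H^\circ$ is finite, then $H'\le H^\circ$ and the excess cost is at most $3C\Delta(n,H^\circ)$. Otherwise the strategy bound is trivial.
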